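\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pfa}{P_{\mathrm{fa}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Cost of Declaring No Outliers in\\ Universal Sequential Outlier Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limits of universal sequential outlier hypothesis testing are studied for $M$ sequences on a finite alphabet $\cY$, of which at most $K<M/2$ are identically distributed outliers. The test of Li, Nitinawarat and Veeravalli declares that there are no outliers only when a fixed horizon expires. The expected sample size needed for this declaration is characterized asymptotically over all randomized tests. The typical distribution is either known or ranges over a compact set of full-support distributions with nonempty interior. When the guaranteed probability of a correct decision is plotted against the reciprocal of the divergence between the two distributions, the area under the curve, above a vanishing floor, is shown to be at most $1/\kappa$ times the expected null sample size. The constant $\kappa$ is the value of a Gaussian linear program, is best possible for every $M$, $K$ and $\cY$, and is of order $\log M+\sqrt{|\cY|\log M}$. The earlier test misses the bound by a factor at least of order $\log T$, where $T$ is its threshold. The area also determines the cost of any finite list of accuracy requirements bounded away from one, up to a constant factor for all $M$, and to first order as $M\to\infty$ with $K=o(M)$. Lastly, the exponents guaranteed for the earlier test under the non-null hypotheses are examined. With the typical distribution known, no universally consistent test that is always optimal for $K$ outliers can exceed any of them. With it unknown, a single test exceeds all of them.
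\end{abstract}

\section{Introduction}

We consider a decision maker who samples $M$ independent memoryless sequences in parallel and must report which of them are outliers. The outliers share a distribution $\mu$, and the remaining sequences share a typical distribution $\pi$. There may be no outliers at all. Since $\mu$ can be as close to $\pi$ as one likes, no amount of data rules out every outlier, and yet the decision maker must stop. Our main goal is to determine how long this has to take.

Li, Nitinawarat and Veeravalli introduced the universal problem with a fixed sample size in \cite{lnv-fixed} and treated its sequential version in \cite{lnv}. Their sequential test has error probability $O(1/T)$ and uses $O(\log T)$ samples when outliers are present. It is asymptotically optimal when $\pi$ is known and the number of outliers is the largest allowed. Under the null hypothesis it waits for a horizon $f(T)$ of order at least $T\log T$, as does the search scheme in \cite{search}. No matching converse is given there for the null hypothesis or for fewer outliers. Diao and Zhou \cite{diao} later found exact exponents for a known number of outliers, assuming that either the error probability or the expected stopping time obeys a single bound for all distributions. Exponents at a fixed pair $(\mu,\pi)$ do not tell us which outliers a test misses as $\mu$ approaches $\pi$.

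Early acceptance of a null hypothesis goes back to Wald \cite{wald}; see \cite{lai} for composite hypotheses. For nearby alternatives, Farrell \cite{farrell} bounded the sample size under the \emph{alternative}, and his bound is greatly generalized in \cite{agrawal}. Locally most powerful sequential tests \cite{berk} constrain the null sample size, as we do, but maximize the slope of the power at a fixed level. Adaptation to an unknown gap is studied up to logarithmic factors for the biased coin problem in \cite{jamieson}. We borrow the self-similar time scale used for square-root boundaries \cite{breiman}, the device of giving up at the outset with some probability \cite{ppv}, and the idea of letting the error requirement depend on the distributions \cite{levitan,liwang}. The rate $\log M+\sqrt{|\cY|\log M}$ is familiar from fixed sample size detection \cite{ingster}. Our contribution is a sharp inequality that couples all separations between $\mu$ and $\pi$ through the one stopping time shared by the $M$ sequences. Its proof shows that the occupation density of an arbitrary test is, in the limit, a subsolution for the Gaussian noise operator. Hypercontractivity then bounds this density with constants that do not depend on $M$ or $\cY$.

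Section \ref{sec-prelim} fixes the model and notation. Section \ref{sec-null} contains the lower bound for the null hypothesis and the tests that meet it. Section \ref{sec-nonnull} concerns the non-null hypotheses. All proofs are in the appendices.

\section{PRELIMINARIES}\label{sec-prelim}

Let $M\ge3$, $1\le K<M/2$, $d=|\cY|-1\ge1$ and $a=d/2$. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. The distributions $\mu\ne\pi$ have full support. Let $\cS$ consist of the subsets of $\{1,\dots,M\}$ of size at most $K$. Under hypothesis $S\in\cS$, the $M$ sequences are independent and i.i.d.\ in time, with the tuple of distributions $\bp_S=\bp_S(\mu,\pi)$ whose entries are $\mu$ on $S$ and $\pi$ elsewhere. The tuple of empirical distributions at time $t$ is $\bg=(\gamma_1,\dots,\gamma_M)$. Divergences between tuples are sums over the entries.

A test consists of a stopping time $N$ and a decision $\delta\in\cS$. It may use independent randomization, and failure to stop is an error. As in \cite{lnv}, let
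\[
P_{\max}(\mu,\pi)=\max_{S\in\cS}\PP_S\{\delta\ne S\}.
\]
A family of tests indexed by $T\to\infty$ is \emph{universally consistent} if $P_{\max}\to0$ for all $\mu\ne\pi$, with $\pi$ held fixed if it is known. We usually suppress the index $T$.

We use four standard facts. First, the method of types \cite{cover} gives
\begin{equation}\label{types}
\PP_{\bp}\{tD(\bg\|\bp)>x\}\le(t+1)^{M|\cY|}e^{-x}.
\end{equation}
Second, by Wald's identity and data processing, any event $B$ determined at time $N$ satisfies
\begin{equation}\label{wald}
\E_{\bp}[N]\,D(\bp\|\bp')\ge \PP_{\bp}(B)\log\frac1{\PP_{\bp'}(B)}-\log2 .
\end{equation}
Third, let $Z$ be a standard Gaussian vector and $U_\rho f(z)=\E f(\rho z+\sqrt{1-\rho^2}Z)$. With norms taken under the law of $Z$, Nelson's inequality \cite{nelson} gives $\|U_{1/\sqrt3}f\|_4\le\|f\|_2$. Fourth, if $y$ has the Gamma$(a,1)$ law, the Legendre transform of the log moment generating function of $y-a$ is $I(x)=x-a\log(1+x/a)$. For $x>0$ \cite[Ch.~2]{blm},
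\begin{equation}\label{gamma}
\PP\{y-a>x\}\le e^{-I(x)},\qquad
\max\big(I(x),\sqrt{dI(x)}\big)\le x\le I(x)+\sqrt{dI(x)} .
\end{equation}
We put
\[
\ell=\log(M+1),\qquad \xi=I^{-1}(\ell),
\]
so that $\xi$ is within a factor of two of $\ell+\sqrt{d\ell}$.

\section{PERFORMANCE UNDER THE NULL HYPOTHESIS}\label{sec-null}

When $\pi$ is known, let $\Pi=\{\pi\}$. When it is unknown, let $\Pi$ be any compact set of full-support distributions with nonempty interior in the simplex. Tests may be tuned to $\Pi$. Define
\[
n=\sup_{\pi\in\Pi}\E_\emptyset[N],\qquad \Pfa=\sup_{\pi\in\Pi}\PP_\emptyset\{\delta\ne\emptyset\}.
\]
In this section we consider universally consistent families with $n<\infty$ and $\Pfa\to0$. The \emph{accuracy} guaranteed at separation $\Delta$ is the nondecreasing function
\[
A(\Delta)=\inf\{1-P_{\max}(\mu,\pi):\ \pi\in\Pi,\ D(\pi\|\mu)\ge\Delta\}.
\]
The \emph{resolving power} of a test is the area under $A$ plotted against $1/\Delta$:
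\[
R=\int_0^\infty\big(A(\Delta)-\sqrt{\Pfa}\big)_+\frac{d\Delta}{\Delta^2}.
\]
The vanishing floor $\sqrt{\Pfa}$ removes what could be gained by guessing. If the accuracy jumps from $0$ to $1$ at $\Delta$, then $R$ is asymptotic to $1/\Delta$. We begin with tests that have a fixed horizon.

\begin{proposition}\label{prop-trunc}
There is $\Delta_0>0$, depending only on $\Pi$, such that every test with $N\le f$ satisfies $A(\Delta)\le\Pfa^{2/3}e^{3f\Delta}$ for $\Delta\le\Delta_0$. Consequently $R\le18f/\log(1/\Pfa)+1/\Delta_0$. For the test of \cite{lnv}, $R/n=O(1/\log T)$.
\end{proposition}

To state the general bound, let $\cE=\R^{M\times d}$ if $\pi$ is known, and let $\cE$ be the subspace of matrices whose rows sum to zero otherwise. For nonempty $S\in\cS$, let $c_S\in\R^M$ be the indicator vector of $S$ in the first case, and that vector minus $(|S|/M)\one$ in the second. For $z\in\cE$ put
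\[
m_S=|c_S|^2,\qquad z_S=c_S^{\top}z/\sqrt{m_S}\in\R^d,\qquad y_S=|z_S|^2/2 .
\]
We write $i$ for $\{i\}$ in subscripts. Under the standard Gaussian law on $\cE$, each $y_S$ is Gamma$(a,1)$. A nonnegative $\psi\in L^2$ on $\cE$ is \emph{feasible} if, almost everywhere,
\begin{equation}\label{lp}
U_\rho\psi\ge\rho^2\psi\quad(0<\rho<1),\qquad
\E[\psi\mid z_S]\ge\frac{y_S-a}{m_S}\quad(S\in\cS,\ S\ne\emptyset).
\end{equation}
Define
\[
\kappa=\inf\{\E\psi:\ \psi\text{ is feasible}\}.
\]
This number depends only on $M$, $K$, $d$ and on whether $\pi$ is known.

\begin{theorem}\label{thm-conv}
Every family of tests as above satisfies $\limsup_{T\to\infty}R/n\le1/\kappa$.
\end{theorem}

\begin{theorem}\label{thm-kappa}
Let $\omega=1$ if $\pi$ is known and $\omega=(1-K/M)^{-2}\le4$ otherwise. There are absolute constants $c,C>0$ such that, for all $M$, $K$ and $\cY$,
\[
\max\big(c,\ 1-C\ell^{-1/2}\big)\,\xi\ \le\ \kappa\ \le\ \omega\,\xi .
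\]
\end{theorem}

\subsection{Proposed Universal Test}

We keep the identification rule of \cite{lnv} and replace its horizon by a random time. For nonempty $S$, let $G_S(\bg)$ be the minimum of $D(\bg\|\bp_S(\mu',\pi'))$ over all distributions $\mu',\pi'$, with $\pi'=\pi$ if $\pi$ is known. Let $\hat S$ minimize $G_S(\bg)$, and let $\tilde N$ be the first $t$ at which
\begin{equation}\label{gl}
t\Big[\min_{S'\ne\hat S,\emptyset}G_{S'}(\bg)-G_{\hat S}(\bg)\Big]>\log T+(M+1)|\cY|\log(t+1).
\end{equation}
The exponent guaranteed in \cite{lnv}, in either setting, is
\[
\alpha_S=\min_{S'\ne S,\emptyset}G_{S'}(\bp_S)>0 .
\]

The random horizon has two ingredients. The first is a \emph{homogeneity check}. For an integer $t_0\ge1$, let $\sigma(t_0)$ be the first of the times $t=2^jt_0$, $j\ge0$, at which
\[
\max_{i,i'}\|\gamma_i-\gamma_{i'}\|_\infty\le2\sqrt{B(j+1)/t},\qquad B=\tfrac12\log(8M|\cY|).
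\]

The second is a \emph{screen}. For each full-support $p$, choose $v_p:\cY\to\R^d$ with mean zero and identity covariance under $p$, continuously in $p$ (by Gram--Schmidt). Let $\hat\pi$ be $\pi$ if it is known, and $M^{-1}\sum_i\gamma_i$ otherwise. Let $\hat Z_t\in\cE$ have rows $\sqrt t\sum_y\gamma_i(y)v_{\hat\pi}(y)$, with $\hat Z_t=0$ if $\hat\pi$ lacks full support. A screen consists of numbers $0<s_0<\dots<s_J$ and almost everywhere continuous functions $q_k:\cE\to[0,1]$. Given a time scale $u=u_T\to\infty$, look $k$ takes place at $t_k=\lceil s_ku\rceil$ and is passed with probability $q_k(\hat Z_{t_k})$. Let $\tau_1$ be the time of the first failed look. If every look is passed, let $\tau_1=t_J+\sigma'(t_J)$, where $\sigma'$ is the homogeneity check run on the observations after $t_J$. We also allow an initial random choice among finitely many screens and the option $\tau_1=0$.

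For a constant $s_*>0$, the proposed test is
\begin{equation}\label{test}
\tau=\max\big(\tau_1,\sigma(\lceil s_*u\rceil)\big),\qquad N=\min(\tilde N,\tau),\qquad
\delta=\begin{cases}\hat S,&\tilde N\le\tau,\\ \emptyset,&\tilde N>\tau.\end{cases}
\end{equation}

\subsection{Performance of Proposed Test}

\begin{proposition}\label{prop-basic}
The test \eqref{test} has $\Pfa\le1/T$ and $n=O(u)$. For all $\mu\ne\pi$, whether or not $\pi\in\Pi$, and all nonempty $S$,
\[
P_{\max}\le\frac1T+8M|\cY|\,e^{-s_*u\|\mu-\pi\|_\infty^2/8},\qquad
\E_S[N]\le\frac{\log T}{\alpha_S}(1+o(1)).
\]
\end{proposition}

Thus the test is universally consistent. If $u/\log T\to\infty$, it also retains the bound $P_{\max}\le C(\mu,\pi)/T$ and the exponents of \cite{lnv}.

\begin{theorem}\label{thm-ach}
For every $\epsilon>0$ and every time scale $u_T\to\infty$, some test of the form \eqref{test} satisfies $\liminf_{T\to\infty}R/n\ge(1-\epsilon)/\kappa$.
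\end{theorem}

Theorems \ref{thm-conv} and \ref{thm-ach} identify the best resolving power per null sample. We next show that the area governs individual accuracy curves as well. Fix $\beta\in(0,1)$, a sequence $\Delta_T\to0$, and requirements
\[
0<x_1<\dots<x_r,\qquad 0=g_0<g_1<\dots<g_r\le1-\beta .
\]
Let $n^*$ be the infimum of $\limsup_T\Delta_Tn$ over families with $\liminf_TA(x_j\Delta_T)\ge g_j$ for every $j$. The area of these requirements is $\cA=\sum_j(g_j-g_{j-1})/x_j$.

\begin{theorem}\label{thm-spec}
There is a constant $C_\beta$, depending only on $\beta$, such that for all $M$, $K$ and $\cY$,
\[
\kappa\,\cA\ \le\ n^*\ \le\ \big(1+C_\beta\,\ell^{-1/3}\big)\,\omega\,\xi\,\cA .
\]
The upper bound is met by a test of the form \eqref{test} with $u=1/\Delta_T$.
\end{theorem}

\begin{remark}
By Theorem \ref{thm-kappa}, $n^*/(\xi\cA)$ is bounded above and below by constants depending only on $\beta$. It tends to one as $M\to\infty$, uniformly in the alphabet, provided that $K=o(M)$ when $\pi$ is unknown. In this limit, knowledge of $\pi$ does not shorten the wait under the null hypothesis. For example, guaranteeing $P_{\max}\le\beta$ at a vanishing separation $\Delta$ costs $(1+o(1))(1-\beta)\xi/\Delta$ null samples, however large $T$ is. By Proposition \ref{prop-trunc}, the test of \cite{lnv} needs a horizon of at least $(2/9-o(1))\Delta^{-1}\log T$.
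\end{remark}

\begin{remark}
A test that is told $\Delta$ can run a homogeneity check of length of order $1/\Delta$ with probability of order $\min(1,n\Delta)$, and so reach an accuracy of that order. The curve $\Delta\mapsto\min(1,n\Delta)$ has infinite area. Theorem \ref{thm-conv} therefore expresses a cost of universality. We do not have a closed form for $\kappa$ at finite $M$.
\end{remark}

\section{PERFORMANCE UNDER THE NON-NULL HYPOTHESES}\label{sec-nonnull}

We now ask whether the exponents $\alpha_S$ can be raised. As in \cite{lnv}, performance is measured by $-\log P_{\max}(\mu,\pi)/\E_S[N]$, with both terms evaluated at the same pair $(\mu,\pi)$. The error probability may decay at different speeds for different pairs, so a converse based on a uniform error bound, such as that of \cite{diao}, does not apply. When $\pi$ is known and $|S|=K$, we have $\alpha_S=D(\mu\|\pi)$, which is optimal even if $\mu$ is known \cite{lnv,dtv}. This property alone limits all the other exponents.

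\begin{theorem}\label{thm-rigid}
Let $\pi$ be known. Suppose that a universally consistent family satisfies $\liminf_T(-\log P_{\max})/\E_S[N]\ge D(\mu\|\pi)$ for every $\mu\ne\pi$ and every $S$ with $|S|=K$. Then, for every $\mu\ne\pi$ and every nonempty $S\in\cS$,
\[
\limsup_{T\to\infty}\frac{-\log P_{\max}}{\E_S[N]}\le\alpha_S .
\]
\end{theorem}

For $K\ge2$ and $|S|=1$ we have $\alpha_S\le\min_p[D(\mu\|p)+D(\pi\|p)]$. This is strictly below $\min(D(\mu\|\pi),D(\pi\|\mu))$, the exponent with both distributions known \cite{lnv}. Hence the gap left in \cite{lnv} cannot be closed. The answer changes when $\pi$ is unknown.

\subsection{Proposed Universal Test}

Let $H(\mu,\pi)=\|\sqrt\mu-\sqrt\pi\|_2\le\sqrt2$ and $\epsilon_M=1/(300M^4)$. Define $\lambda_{S'}(\mu',\pi')=1+\epsilon_MH(\mu',\pi')$ for $S'\ne\emptyset$, and $\lambda_\emptyset=1+2\epsilon_M$. Put
\[
\Gamma_S(\bg)=\min_{S'\in\cS\setminus\{S\}}\ \min_{\mu',\pi'}\ \frac{D(\bg\|\bp_{S'}(\mu',\pi'))}{\lambda_{S'}(\mu',\pi')},
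\]
where $\mu',\pi'$ range over all distributions. In \eqref{test}, let $\tilde N$ now be the first $t$ at which $t\Gamma_S(\bg)$ exceeds the right side of \eqref{gl} for some nonempty $S$, and let $\hat S$ be such a set.

\subsection{Performance of Proposed Test}

\begin{theorem}\label{thm-beat}
Let $\pi$ be unknown and $u/\log T\to\infty$. The modified test is universally consistent, and for every $\mu\ne\pi$ and every nonempty $S\in\cS$,
\[
\liminf_{T\to\infty}\frac{-\log P_{\max}}{\E_S[N]}>\alpha_S .
\]
Theorems \ref{thm-ach} and \ref{thm-spec} remain valid for this test.
\end{theorem}

\begin{remark}
The comparison is with the exponents guaranteed in \cite{lnv}. The gain that we prove is small, and we have not tried to optimize it.
\end{remark}

\appendices

\section{Proofs of Propositions \ref{prop-trunc} and \ref{prop-basic}}

\emph{Identification.} Suppose that $S$ is true and that \eqref{gl} holds with $\hat S\ne S$. Then $tD(\bg\|\bp_S)$ exceeds the right side of \eqref{gl}. Indeed, $D(\bg\|\bp_S)\ge G_S(\bg)$ if $S\ne\emptyset$, and $D(\bg\|\bp_\emptyset)\ge G_{S'}(\bg)$ for every $S'$. By \eqref{types}, for all $\mu$, $\pi$ and $S$,
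\begin{equation}\label{wrong}
\PP_S\{\tilde N<\infty,\ \hat S\ne S\}\le T^{-1}\sum_{t\ge1}(t+1)^{-|\cY|}\le1/T .
\end{equation}
Now let $S\ne\emptyset$ and $\eta>0$. The functions $G_{S'}$ are continuous at $\bp_S$, and $G_S(\bp_S)=0$. So there is a neighborhood of $\bp_S$ in which \eqref{gl} holds whenever $T$ is large and $t\ge(1+\eta)\log T/\alpha_S$. For such $t$, Hoeffding's inequality gives $\PP_S\{\tilde N>t\}\le Ce^{-ct}$. Hence $\E_S\tilde N\le(1+o(1))\log T/\alpha_S$. By the strong law, $\tilde N$ is almost surely finite for every $T$.

\emph{The homogeneity check.} We claim that, for $S\ne\emptyset$,
\begin{equation}\label{check}
\E_\emptyset\,\sigma(t_0)\le2t_0,\qquad
\PP_S\{\sigma(t_0)<\infty\}\le8M|\cY|\,e^{-t_0\|\mu-\pi\|_\infty^2/8}.
\end{equation}
Under the null, Hoeffding's inequality bounds the probability of continuing at stage $j$ by $2M|\cY|e^{-2B(j+1)}\le4^{-(j+1)}$. This gives the first claim. The second is trivial if $t_0\|\mu-\pi\|_\infty^2<16B$. Otherwise every threshold is at most $\|\mu-\pi\|_\infty/2$. Compare one outlier with one typical sequence at a letter attaining the norm. The probability of stopping at stage $j$ is then at most $\exp(-2^jt_0\|\mu-\pi\|_\infty^2/8)$, and we sum over $j$.

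It follows that $n=O(u)$ and
\begin{equation}\label{acc}
1-P_{\max}\ge\min_{S\ne\emptyset}\PP_S\{\tau=\infty\}-1/T .
\end{equation}
Together with $\tau\ge\sigma(\lceil s_*u\rceil)$, this proves Proposition \ref{prop-basic}.

\emph{Fixed horizons.} Fix $\pi\in\Pi$ and a single outlier with $D(\pi\|\mu)=\Delta$. For small $\Delta$ we have $\sum_y\mu(y)^3/\pi(y)^2=1+6\Delta+o(\Delta)\le e^{9\Delta}$. H\"older's inequality on the first $f$ observations gives $A(\Delta)\le\Pfa^{2/3}e^{3f\Delta}$. The integrand of $R$ therefore vanishes below $\min(\Delta_0,\log(1/\Pfa)/(18f))$, which bounds $R$. By \eqref{wrong}, the test of \cite{lnv} has $\Pfa\le1/T$ and $n\ge(1-1/T)\lfloor f(T)\rfloor$. This proves Proposition \ref{prop-trunc}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm-conv}}

Call a probability measure $\nu$ on a Euclidean space \emph{subinvariant} if $\rho^2\int f\,d\nu\le\int U_\rho f\,d\nu$ for all $\rho\in(0,1)$ and all bounded Lipschitz $f\ge0$.

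\begin{lemma}\label{lem-sub}
Let $\nu$ be subinvariant on $\R^m$ with finite second moment. Then $\nu$ has a density $\psi\in L^2$ relative to the standard Gaussian law, and $U_\rho\psi\ge\rho^2\psi$. The function $h(y)=\E[\psi\mid|z|^2/2=y]$ has a version for which $h(y)/(y-m/2)$ is nonincreasing on $y>m/2$.
\end{lemma}

\begin{IEEEproof}
The measure $\rho^2\nu$ is dominated by the law of $\rho X+\sqrt{1-\rho^2}Z$, where $X\sim\nu$ is independent of $Z$. So $\psi$ exists, that law has density $U_\rho\psi$, and $U_\rho\psi\ge\rho^2\psi$.

Put $b=m/2$, and let $h_\rho(|z|^2/2)$ be the rotational average of $U_\rho\psi$. It is smooth in $(\rho,y)$. By the semigroup property, $\rho^{-2}h_\rho$ is nonincreasing in $\rho$. The Ornstein--Uhlenbeck equation reads $\rho\,\partial_\rho h_\rho=-2[yh_\rho''+(b-y)h_\rho']$. Therefore
\[
yh_\rho''+(b-y)h_\rho'+h_\rho\ge0 .
\]
The function $w(y)=y^be^{-y}[(y-b)h_\rho'-h_\rho]$ has derivative $y^{b-1}e^{-y}(y-b)$ times this expression, so it is nondecreasing for $y>b$. Suppose that $w(y_0)>0$ for some $y_0>b$. Then $(h_\rho/(y-b))'\ge w(y_0)y^{-b}e^y/(y-b)^2$ for $y\ge y_0$, and so $h_\rho\ge cy^{-b-1}e^y$ for large $y$. This contradicts the finite second moment. Hence $w\le0$, and $h_\rho/(y-b)$ is nonincreasing. As $\rho\uparrow1$ we have $h_\rho\to h$ in $L^1$, and the monotonicity passes to $h$.

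In particular $h(y)=O(y)$, so $\int e^{|x|^2/4}d\nu<\infty$. The kernel $k_\rho$ of $U_\rho$ relative to the Gaussian law satisfies
\[
\|k_\rho(x,\cdot)\|_2=(1-\rho^4)^{-m/4}\exp\Big(\frac{\rho^2|x|^2}{2(1+\rho^2)}\Big)\le C_\rho e^{|x|^2/4}.
\]
Minkowski's inequality gives $U_\rho\psi\in L^2$, and hence $\psi\in L^2$.
\end{IEEEproof}

Fix $\pi\in\Pi$, in the interior if $\pi$ is unknown. It suffices to prove the theorem with $n$ replaced by the smaller number $\E_\emptyset N$ at this $\pi$. In Steps 1 and 2, $\E$ refers to this null hypothesis.

We have $n\to\infty$. Otherwise, along a subsequence, the test would declare $\emptyset$ within a bounded time with null probability at least $1/3$. It would then do so with probability bounded away from zero under a fixed outlier hypothesis, contrary to consistency. Pass to a subsequence along which $R/n$ tends to its upper limit $R_*$. We may assume $R_*>0$.

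\emph{Step 1: The occupation measure.}
Let $X_t$ be the orthogonal projection onto $\cE$ of the matrix whose $i$th row is the sum of $v_\pi$ over the first $t$ observations of sequence $i$. Its increments are i.i.d.\ and bounded, with mean zero and identity covariance on $\cE$. For real $t\ge0$ put $Z_t=X_{\lfloor t\rfloor}/\sqrt{\lfloor t\rfloor+1}$. Define a probability measure $\nu_T$ by
\[
\int f\,d\nu_T=\frac1n\,\E\sum_{t=0}^{N-1}f(Z_t)=\frac1n\int_0^\infty\E[\one\{N>t\}f(Z_t)]\,dt .
\]
Given the past, the mean of $|X_{t+1}|^4$ is at most $|X_t|^4+C(|X_t|^2+1)$. The nonnegative process $|X_t|^4/(t+1)$, which starts at zero, therefore has drift at most
\[
-\tfrac12|Z_t|^4+C(|Z_t|^2+1)\le-\tfrac14|Z_t|^4+C'.
\]
Optional stopping at bounded times and monotone convergence give $\int|z|^4d\nu_T\le4C'$. Along a further subsequence, $\nu_T$ converges weakly to some $\nu$ with finite fourth moment.

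Let $f\ge0$ be bounded and Lipschitz. By the central limit theorem, the conditional mean of $f(Z_t)$ given the past at time $\lfloor\rho^2t\rfloor$ differs from $U_\rho f(Z_{\rho^2t})$ by at most $\epsilon_t(1+|Z_{\rho^2t}|)$. Here $\epsilon_t$ is deterministic and bounded, and tends to zero. Use $\one\{N>t\}\le\one\{N>\rho^2t\}$ and change the time variable. Since $n\to\infty$,
\[
\int f\,d\nu_T\le\rho^{-2}\int U_\rho f\,d\nu_T+o(1).
\]
Thus $\nu$ is subinvariant, and so is its image under each map $z\mapsto z_S$. Let $\psi$ be the density of $\nu$ and $h_S(y)=\E[\psi\mid y_S=y]$. By Lemma \ref{lem-sub}, $h_S(y)/(y-a)$ is nonincreasing for $y>a$.

\emph{Step 2: Accuracy in terms of occupation.}
Fix a nonempty $S$, a level $b>a+1$ and $\eta\in(0,1/2)$. For $\theta\in\R^d$ let
\[
\Lambda(\theta)=\log\E e^{\theta\cdot(X_1)_S},\qquad L_t=\exp\big(\theta\cdot(X_t)_S-t\Lambda(\theta)\big).
\]
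This is the likelihood ratio of the law under which sequence $i$ has distribution proportional to $\pi\exp(c_S(i)\,\theta\cdot v_\pi/\sqrt{m_S})$. That law is hypothesis $S$ for a pair $(\mu_\theta,\pi_\theta)$ whose natural parameters differ by $\theta/\sqrt{m_S}$. If $\pi$ is known, then $\pi_\theta=\pi$. Write $\theta=re$ with $|e|=1$. Choose $r_0$ so small that for $r\le r_0$ the Hessian of $\Lambda$ has eigenvalues in $[1/2,2]$, $\pi_\theta\in\Pi$, and
\[
D(\pi_\theta\|\mu_\theta)\ge\Delta(r):=(1-\eta)r^2/(2m_S).
\]

Let $\Phi(x)=\int_b^{b+1}(x-e^s)_+\,ds$, so that $\Phi(x)\ge(x-e^{b+1})_+$ and $\Phi(1)=0$. A change of measure gives
\[
A(\Delta(r))\le\E[L_N;\ \delta\ne\emptyset]\le e^{b+1}\Pfa+\E\Phi(L_N).
\]
For large $T$, the first term is at most $\sqrt{\Pfa}$. Next, $\Phi''(x)=x^{-1}\one\{b<\log x<b+1\}$. The ratio $L_{t+1}/L_t$ has mean one and variance $r^2(1+O(r))$, and it equals $1+O(r)$ surely. Put $b_-=b-\eta$, $b_+=b+1+\eta$ and $k(x)=e^x\one\{b_-\le x\le b_+\}$. After reducing $r_0$, Taylor's formula bounds the drift of $\Phi(L_t)$ by $(1+\eta)(r^2/2)k(\log L_t)$. Optional stopping and Fatou's lemma give
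\[
\E\Phi(L_N)\le(1+\eta)\frac{r^2}{2}\,\E\sum_{t<N}k(\log L_t).
\]
Average over $e$ uniform on the sphere, and integrate against $d\Delta/\Delta^2=4m_S\,dr/((1-\eta)r^3)$. We obtain
\begin{equation}\label{Rbound}
R\le\frac1{\Delta(r_0)}+\frac{1+\eta}{1-\eta}\,m_S\,\E\sum_{t<N}F_t((Z_t)_S),
\end{equation}
where
\[
F_t(z)=\E_e\int_0^{r_0}k\big(r\sqrt{t+1}\,e\cdot z-t\Lambda(re)\big)\frac{2\,dr}{r}.
\]

\emph{Step 3: Passage to the limit.}
We first show that the $F_t$ are uniformly bounded. The function $\phi(r)=rx-t\Lambda(re)$ satisfies $\phi''\le-t/2$. So $\{r:\phi(r)\in[b_-,b_+]\}$ consists of at most two intervals. For such an interval $[r_1,r_2]$, strong concavity gives $t(r_2-r_1)^2/16\le b_+-b_-\le2$. If $r_2\ge2r_1$, then $tr_2^2\le128$. Since $0\le\Lambda(re)\le r^2$, this gives $r_2x\le b_++128$, while $r_1x\ge b_-$. Hence $r_2/r_1$ is bounded in all cases, as required.

Now substitute $s=r\sqrt{t+1}$. For $t\ge1$, the integrand vanishes unless $b_-/|z|\le s\le8|z|$. By dominated convergence, whenever $t\to\infty$ and $z_t\to z$,
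\[
F_t(z_t)\to F(z):=\E_e\int_0^\infty k\big(s\,e\cdot z-s^2/2\big)\frac{2\,ds}{s}.
\]
So $F$ is bounded and continuous, and the convergence is locally uniform. By tightness, $n\to\infty$ and \eqref{Rbound},
\begin{equation}\label{Rlim}
R_*\le\frac{1+\eta}{1-\eta}\,m_S\int F(z_S)\,d\nu(z).
\end{equation}

\emph{Step 4: Feasibility.}
The function $F$ is radial and vanishes unless $|z|^2/2\ge b_-$. Let $Z$ be standard Gaussian on $\R^d$, and let $\varphi$ be the standard normal density. We have $\E[|Z|^2/2-a\mid e\cdot Z=g]=(g^2-1)/2$. The substitution $x=sg-s^2/2$ gives
\[
\E\big[(|Z|^2/2-a)F(Z)\big]=\int_{b_-}^{b_+}\!\!\int_0^\infty(g^2-1)e^x\varphi(g)\frac{ds}{s^2}\,dx,\qquad g=\frac xs+\frac s2 .
\]
Put $w=s/2-x/s$, so that $g^2=w^2+2x$ and $e^x\varphi(g)=\varphi(w)$. The map $s\mapsto2x/s$ changes the sign of $w$ and exchanges $ds/2$ with $x\,ds/s^2$. The inner integral therefore equals
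\[
\frac1{2x}\int_\R(w^2+2x-1)\varphi(w)\,dw=1,
\]
and the double integral equals $1+2\eta$.

By the monotonicity in Step 1, for $a<y<b_-$,
\[
\int F(z_S)\,d\nu\le(1+2\eta)\frac{h_S(y)}{y-a}.
\]
Insert this in \eqref{Rlim}, and let $\eta\to0$ and $b\to\infty$. The measure $\nu$ does not depend on $S$, $b$ or $\eta$. We find that $R_*$ is finite and that $h_S(y)\ge R_*(y-a)/m_S$ for all $y>a$ and all nonempty $S$.

Finally, average $\psi$ over the maps $z\mapsto zO$, with $O$ an orthogonal $d\times d$ matrix. This preserves the first condition in \eqref{lp} and makes $\E[\psi\mid z_S]=h_S(y_S)$. Then $\psi/R_*$ is feasible and has mean $1/R_*$. Hence $R_*\le1/\kappa$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm-kappa}}

\emph{Upper bound.} Let $\psi=\omega\max_i(y_i-a)_+$. Since $U_\rho(y_i-a)=\rho^2(y_i-a)$, the first condition in \eqref{lp} holds. For $i\in S$,
\begin{equation}\label{overlap}
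\E[y_i-a\mid z_S]=\frac{(c_i\cdot c_S)^2}{m_im_S}(y_S-a),\qquad \frac{(c_i\cdot c_S)^2}{m_i}\ge\frac1\omega .
\end{equation}
This and $\psi\ge0$ give the second condition. Let $\Lambda_0$ be the log moment generating function of $y_i-a$, which is nonnegative. By Jensen's inequality,
\[
\E\max_i(y_i-a)_+\le\inf_{0<s<1}\frac{\log(1+Me^{\Lambda_0(s)})}{s}\le\inf_{0<s<1}\frac{\ell+\Lambda_0(s)}{s}=\xi .
\]

\emph{Lower bound.} Let $\psi$ be feasible. By \eqref{lp} and Nelson's inequality,
\[
\|\psi\|_4\le3\|U_{1/\sqrt3}\psi\|_4\le3\|\psi\|_2 .
\]
H\"older's inequality $\|\psi\|_2\le\|\psi\|_1^{1/3}\|\psi\|_4^{2/3}$ now yields $\|\psi\|_2\le9\,\E\psi$.

For $x>0$, let $V$ count the indices with $y_i>a+x$, and let $p=\PP\{y_i>a+x\}$. The vectors $z_i$ are independent if $\pi$ is known. Otherwise each pair has cross-covariance $-1/(M-1)$ times the identity, so the corresponding indicators have correlation at most $1/(M-1)$ by their Hermite expansions. In both cases $\operatorname{Var}V\le2Mp$. Using \eqref{lp}, $m_i\le1$ and the Cauchy--Schwarz inequality,
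\[
Mpx\le\E[\psi V]\le\big(Mp+9\sqrt{2Mp}\big)\E\psi .
\]
Therefore
\begin{equation}\label{klow}
\kappa\ge\frac{x}{1+13/\sqrt{Mp}} .
\end{equation}

It remains to bound $p$ from below. Let $f$ be the Gamma$(a,1)$ density. For $b=a+x$, Stirling's formula gives
\[
\E[y-a;\ y>b]=bf(b)=\frac{(a/e)^a}{\Gamma(a)}e^{-I(x)}\ge c\sqrt a\,e^{-I(x)} .
\]
The first equality shows that the hazard rate at any $b>a$ is at least $1-a/b$. So $\E[y-b\mid y>b]\le1+a/x$, and $bf(b)\le p\,(x+1+a/x)$. If $I(x)\ge1$, then \eqref{gamma} gives $x+1+a/x\le C\sqrt a\,I(x)$. Thus $p\ge ce^{-I(x)}/I(x)$.

Choose $x$ with $I(x)=\max(1,\ell-2\log\ell)\le\ell$. Then $Mp\ge c\ell$. Concavity of $I^{-1}$ gives
\[
x\ge\xi I(x)/\ell\ge\big(1-2\ell^{-1}\log\ell\big)\xi\ge(1-2/e)\xi .
\]
Both lower bounds now follow from \eqref{klow}. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm-ach} and \ref{thm-spec}}

We first reduce the analysis of a screen to a Gaussian computation. Let $\PP_\theta$ be the law of a standard Brownian motion $W$ on $\cE$ with drift $c_S\theta^\top$, and put $Z_k=W(s_k)/\sqrt{s_k}$. Suppose that $\pi_T\in\Pi$ and $uD(\pi_T\|\mu_T)\to x<\infty$. Along a subsequence, $\pi_T\to\pi$ and $\sqrt u(\mu_T-\pi_T)\to\zeta$. The central limit theorem for triangular arrays and Slutsky's lemma show that, under $S$, $(\hat Z_{t_k})_{k\le J}$ converges in law to $(Z_k)_{k\le J}$ under $\PP_\theta$. Here $\theta=\sum_y\zeta(y)v_\pi(y)$ and $|\theta|^2=\sum_y\zeta(y)^2/\pi(y)=2x$. Under the null, the same holds with $\theta=0$.

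Let $p_k$ be the $\PP_0$-probability of passing looks $0,\dots,k$. The final check uses fresh observations, so \eqref{check} and compactness of $\Pi$ give
\begin{equation}\label{cost}
\limsup\frac nu\le2s_*+s_0+\sum_{k<J}(s_{k+1}-s_k)p_k+2s_Jp_J .
\end{equation}

For $\pi\in\Pi$ we have $\|\mu-\pi\|_\infty^2\ge c_\Pi\min(D(\pi\|\mu),1)$. By \eqref{check}, for each $\eta>0$ there is $L\ge1$ such that
\begin{equation}\label{L}
\PP_S\{\sigma(t)<\infty\}\le\eta/2\quad\text{whenever }t\ge L\text{ and }tD(\pi\|\mu)\ge L .
\end{equation}
To bound $\liminf A(x/u)$ from below, it is enough by \eqref{acc} to bound $\PP_S\{\tau=\infty\}$ along sequences with $uD(\pi_T\|\mu_T)\to x'\in[x,\infty]$. If $x'=\infty$, this probability tends to one because of the check $\sigma(\lceil s_*u\rceil)$.

\subsection{Proof of Theorem \ref{thm-ach}}

Fix $\eta\in(0,1)$ and a feasible $\psi$ with $\E\psi<\kappa+\eta$. Replacing $\psi$ by $r^{-2}U_r\psi\ge\psi$ with $r$ close to one, we may assume that $\psi$ is continuous and strictly positive. For $\rho,\epsilon_0\in(0,1)$, use $s_*=L$ and the screen
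\[
s_k=\rho^{-2k},\qquad q_0=\min(1,\epsilon_0\psi),\qquad q_k=q:=\frac{\rho^2\psi}{U_\rho\psi}\quad(1\le k\le J).
\]
By \eqref{lp}, $0<q\le1$.

Put $\cK f=q\,U_\rho f$, so that $\cK\psi=\rho^2\psi$. Under $\PP_0$, $(Z_k)$ is a stationary reversible chain with kernel $U_\rho$. The conditional law of its past given $Z_k$ does not depend on $\theta$, by sufficiency. Hence, for $f\ge0$,
\begin{equation}\label{chain}
\E_\theta\Big[f(Z_0)\prod_{j=1}^kq(Z_j)\Big]=\E_\theta\big[(\cK^kf)(Z_k)\big].
\end{equation}
In particular $p_k\le\epsilon_0\rho^{2k}\E\psi$, and \eqref{cost} becomes
\begin{equation}\label{cost2}
\limsup n/u\le1+2L+\epsilon_0\,\E\psi\,\big(J(\rho^{-2}-1)+2\big).
\end{equation}

Now let $x=|\theta|^2/2\in[\rho^{2J},1]$. Write $q_0=\epsilon_0(\psi-f_0)$, where $f_0=(\psi-1/\epsilon_0)_+$. The likelihood ratio of $Z_J$ under $\PP_\theta$ depends only on $z_S$. So \eqref{lp} gives
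\[
\E_\theta[(\cK^J\psi)(Z_J)]=\rho^{2J}\E_\theta\psi(Z_J)\ge\rho^{2J}s_Jx=x .
\]

To control the contribution of $f_0$, define $\|f\|_*^2=\E[f^2/q]\ge\|f\|_2^2$. Cauchy--Schwarz gives $(U_\rho f)^2\le U_\rho\psi\cdot U_\rho(f^2/\psi)$. Since $U_\rho$ is self-adjoint,
\[
\|\cK f\|_*^2\le\rho^2\E[\psi\,U_\rho(f^2/\psi)]=\rho^4\|f\|_*^2 .
\]
Also $\|\psi\|_*^2=\rho^{-2}\E[\psi U_\rho\psi]<\infty$, so $\|f_0\|_*\to0$ as $\epsilon_0\to0$.

Let $k\le J$ be the largest index with $s_kx\le1$. Then $\rho^{2k}\le x/\rho^2$, and the likelihood ratio of $Z_k$ has $L^2$ norm $e^{m_Ss_kx}\le e^M$. Drop the factors $q(Z_j)\le1$ with $j>k$ and apply \eqref{chain}:
\[
\E_\theta\Big[f_0(Z_0)\prod_{j=1}^Jq(Z_j)\Big]\le e^M\|\cK^kf_0\|_2\le e^M\rho^{-2}\|f_0\|_*\,x .
\]
Choose $\epsilon_0$, independently of $J$, so that this is at most $\eta x$. All the looks are then passed with probability at least $(1-\eta)\epsilon_0x$.

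If $x\ge2L\rho^{2J}$, then by \eqref{L} the final check never stops with probability at least $1-\eta$. Sequences with $x'>1$ have $\PP_S\{\tau=\infty\}\ge1-\eta$ eventually, because $s_*=L$. We conclude that
\[
\liminf A(x/u)\ge(1-\eta)^2\epsilon_0x\qquad(2L\rho^{2J}\le x\le1).
\]
Fatou's lemma gives
\[
\liminf R/u\ge(1-\eta)^2\epsilon_0\big(J\log\rho^{-2}-\log(2L)\big).
\]
As $J\to\infty$, the ratio of this bound to \eqref{cost2} tends to
\[
\frac{(1-\eta)^2\log\rho^{-2}}{(\rho^{-2}-1)\,\E\psi}.
\]
This exceeds $(1-\epsilon)/\kappa$ when $\eta$ is small and $\rho$ is close to one. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-spec}}

Since $A$ is nondecreasing, Fatou's lemma gives $\liminf\Delta_TR\ge\cA$ for any family that meets the requirements. Theorem \ref{thm-conv} then yields the lower bound.

For the upper bound, let $u=1/\Delta_T$, $\eta=\min(\beta,1/2,\ell^{-1/3})$ and $\epsilon=\sqrt{10/(\eta\ell)}$. For each $j$, define a screen by
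\[
s_k=2^k(1+\epsilon)^2\omega\xi/x_j,\qquad b_k=2^k(1+\epsilon)\xi,\qquad q_k=\one\{\max_iy_i-a>b_k\},
\]
with $J$ so large that $s_Jx_j\ge2L$.

By \eqref{gamma} and convexity of $I$, we have $p_k\le Me^{-I(b_k)}\le e^{-2^k\epsilon\ell}$. Note that $\epsilon\ell>5$ and $e^{-\epsilon\ell}\le1/(\epsilon\ell)\le\epsilon/20$. The contribution of this screen to \eqref{cost} is therefore at most
\[
s_0\Big(1+2\sum_{m\ge1}me^{-m\epsilon\ell}\Big)\le s_0(1+\epsilon/2).
\]

Now let $|\theta|^2/2\ge x_j$ and $i\in S$. At look $k$, the variable $y_i-a$ has mean $\chi=s_k(c_i\cdot c_S)^2|\theta|^2/(2m_i)$ and variance $a+2\chi$. By \eqref{overlap}, $\chi\ge(1+\epsilon)b_k$. Chebyshev's inequality and the bound $\xi\ge\max(\ell,\sqrt{2a\ell})$ show that the look is failed with probability at most
\[
\frac{a+2\chi}{(\chi-b_k)^2}\le\frac{a+2(1+\epsilon)b_k}{\epsilon^2b_k^2}\le\frac{5\cdot2^{-k}}{2\epsilon^2\ell}.
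\]
These bounds sum to at most $\eta/2$. By \eqref{L}, the screen gives $\tau_1=\infty$ with limiting probability at least $1-\eta$.

Select screen $j$ with probability $(g_j-g_{j-1})/(1-\eta)$, and otherwise put $\tau_1=0$. These probabilities sum to at most one because $\eta\le\beta$. At separation $x_j\Delta_T$ or more, the preceding bound applies to each of the screens $1,\dots,j$. So $\liminf A(x_j\Delta_T)\ge g_j$. For small enough $s_*$,
\[
\limsup\Delta_Tn\le\frac{(1+\epsilon)^3}{1-\eta}\,\omega\xi\cA\le\big(1+C_\beta\ell^{-1/3}\big)\omega\xi\cA .
\]
This proves the upper bound. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm-rigid} and \ref{thm-beat}}

\subsection{Proof of Theorem \ref{thm-rigid}}

Put $Q(\mu)=-\log P_{\max}(\mu,\pi)$. It tends to infinity by consistency, and it is finite for large $T$ because the distributions have full support. For $S'\ne S$ and $\mu'\ne\pi$, apply \eqref{wald} to the event $\{\delta=S\}$:
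\begin{equation}\label{cross}
\E_{S,\mu}[N]\;D\big(\bp_S(\mu,\pi)\|\bp_{S'}(\mu',\pi)\big)\ge(1-o(1))Q(\mu').
\end{equation}
Take $|S|=K$, and obtain $S'$ by deleting one element of $S$. The divergence is then $D(\mu\|\pi)+(K-1)D(\mu\|\mu')$. The assumption of the theorem gives
\[
\limsup\frac{Q(\mu')}{Q(\mu)}\le1+(K-1)\frac{D(\mu\|\mu')}{D(\mu\|\pi)} .
\]

Suppose that the segment from $\mu$ to $\mu'$ avoids $\pi$. Divide it into $k$ equal steps, and apply this inequality to each step. Each factor is at most $1+C/k^2$, so $\limsup Q(\mu')/Q(\mu)\le(1+C/k^2)^k$. Let $k\to\infty$, and then exchange $\mu$ and $\mu'$. We obtain $Q(\mu')/Q(\mu)\to1$.

Now take any nonempty $S\ne S'$, and let $\mu'=s\mu+(1-s)\pi$ with $0<s\le1$. By \eqref{cross},
\[
\limsup\frac{Q(\mu)}{\E_{S,\mu}[N]}\le D\big(\bp_S(\mu,\pi)\|\bp_{S'}(\mu',\pi)\big).
\]
As $s\to|S\cap S'|/|S'|$, the right side tends to $G_{S'}(\bp_S)$. Minimizing over $S'$ completes the proof. \hfill$\blacksquare$

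\subsection{Proof of Theorem \ref{thm-beat}}

Write $H=H(\mu,\pi)$ and $\lambda=1+\epsilon_MH$. If $S$ is true and a different nonempty set is declared, then
\[
tD(\bg\|\bp_S)>\lambda_S\log T+(M+1)|\cY|\log(t+1).
\]
As in \eqref{wrong}, this has probability at most $T^{-\lambda_S}\le T^{-\lambda}$. Together with \eqref{check} and $u/\log T\to\infty$, we get $P_{\max}\le2T^{-\lambda}$ for large $T$.

The function $\Gamma_S$ is lower semicontinuous, being the minimum of a lower semicontinuous function over a compact set. We show below that
\begin{equation}\label{goal}
\lambda\,\Gamma_S(\bp_S)>\alpha_S .
\end{equation}
The argument following \eqref{wrong} then shows that $\tilde N$ is almost surely finite and that $\E_S\tilde N\le(1+o(1))\log T/\Gamma_S(\bp_S)$. This proves the stated inequality. It also shows that \eqref{wrong} and \eqref{acc} still hold, and these are the only properties of $\tilde N$ used for Theorems \ref{thm-ach} and \ref{thm-spec}.

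To prove \eqref{goal}, fix a nonempty $S'\ne S$ and put $G=G_{S'}(\bp_S)\ge\alpha_S$. Let $\mu^*=s\mu+(1-s)\pi$ and $\pi^*=s'\mu+(1-s')\pi$ be the averages of the entries of $\bp_S$ over $S'$ and over its complement. Put $H^*=H(\mu^*,\pi^*)$, $H'=H(\mu',\pi')$ and $\varrho=H/(2M)$. Since relative entropy dominates squared Hellinger distance, the triangle inequality gives
\begin{align}
D\big(\bp_S\|\bp_{S'}(\mu',\pi')\big)&=G+|S'|D(\mu^*\|\mu')+(M-|S'|)D(\pi^*\|\pi')\nonumber\\
&\ge G+\tfrac12(H'-H^*)^2. \label{pyth}
\end{align}
As $S'$ is neither $S$ nor its complement, $|s-s'|\le1-1/M$. Joint convexity of squared Hellinger distance gives $(H^*)^2\le|s-s'|H^2$, and so $H^*\le H-\varrho$. Moreover, $p\le Mp'$ implies $D(p\|p')\le\sum_y(p-p')^2/p'\le4MH(p,p')^2$. Applying this to the $M$ terms of $G$ gives $G\le4M^2H^2$, or
\[
\varrho^2/8\ge G/(128M^4).
\]

We now bound $\lambda D(\bp_S\|\bp_{S'}(\mu',\pi'))/\lambda_{S'}$ from below. If $H'\le H-\varrho/2$, it is at least
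\[
G\,\frac{1+\epsilon_MH}{1+\epsilon_M(H-\varrho/2)}>G .
\]
If $H'>H-\varrho/2$, then by \eqref{pyth} it is at least
\begin{equation}\label{far}
\frac{G+\varrho^2/8}{1+2\epsilon_M}\ge G\,\frac{1+1/(128M^4)}{1+1/(150M^4)}>G .
\end{equation}
Neither bound depends on $(\mu',\pi')$.

For the null alternative, write $\bp_\emptyset=\bp_{\{j\}}(\pi',\pi')$ with $j\notin S$, and apply \eqref{pyth} with $H'=0$. Here $\mu^*=\pi$ and $s'\ge1/M$. Letter by letter,
\[
|\sqrt{\pi^*}-\sqrt\pi|=\frac{s'|\mu-\pi|}{\sqrt{\pi^*}+\sqrt\pi}\ge\frac{s'}2|\sqrt\mu-\sqrt\pi| .
\]
Thus $H^*\ge\varrho$, and \eqref{far} applies again. Taking the minimum over the finitely many sets $S'$ proves \eqref{goal}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{lnv-fixed} Y. Li, S. Nitinawarat, and V. V. Veeravalli, ``Universal outlier hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{lnv} Y. Li, S. Nitinawarat, and V. V. Veeravalli, ``Universal sequential outlier hypothesis testing,'' arXiv:1411.7324, 2014. Extended version in \emph{Sequential Analysis}, vol. 36, 2017.
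\bibitem{search} S. Nitinawarat and V. V. Veeravalli, ``Universal scheme for optimal search and stop,'' arXiv:1412.4870, 2014.
\bibitem{diao} J. Diao and L. Zhou, ``Sequential outlier hypothesis testing under universality constraints,'' arXiv:2404.14221, 2024.
\bibitem{wald} A. Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math. Statist.}, vol. 16, 1945.
\bibitem{lai} T. L. Lai, ``Nearly optimal sequential tests of composite hypotheses,'' \emph{Ann. Statist.}, vol. 16, 1988.
\bibitem{farrell} R. H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{agrawal} S. Agrawal, A. Ram, and A. Ramdas, ``On stopping times of power-one sequential tests: Tight lower and upper bounds,'' arXiv:2504.19952.
\bibitem{berk} R. H. Berk, ``Locally most powerful sequential tests,'' \emph{Ann. Statist.}, vol. 3, 1975.
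\bibitem{jamieson} K. Jamieson, D. Haas, and B. Recht, ``On the detection of mixture distributions with applications to the most biased coin problem,'' arXiv:1603.08037, 2016.
\bibitem{breiman} L. Breiman, ``First exit times from a square root boundary,'' in \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, 1967.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{levitan} E. Levitan and N. Merhav, ``A competitive Neyman--Pearson approach to universal hypothesis testing with applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{liwang} C.-F. Li and I-H. Wang, ``A unified study on sequentiality in universal classification with empirically observed statistics,'' arXiv:2401.16213, 2024.
\bibitem{ingster} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
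\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{dtv} V. P. Dragalin, A. G. Tartakovsky, and V. V. Veeravalli, ``Multihypothesis sequential probability ratio tests, Part I: Asymptotic optimality,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\end{thebibliography}

\end{document}
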